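# Content-Style Learning under Unknown Latent Dimensions: A One-Bit Barrier to Removing Leaked Content

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimensions of content and style are unknown, one can over-estimate both and use a sparsity penalty to drive content out of the style code. Existing analyses of this approach, sparse *latent distribution matching* (LDM), concern global minimizers. We ask whether a dimension that has leaked into the style code can be moved back by continuous training. We show that, for invertible encoders, doing so costs exactly one bit of LDM loss. Below one bit, the division of dimensions between content and style is conserved, however large the codes are. At one bit, all regular solutions become connected. Consequently, the sparsity-regularized loss has spurious local minima for every penalty weight. A Borsuk–Ulam argument gives a second barrier, which holds for continuous and only approximately invertible autoencoders. For $K$-bi-Lipschitz encoders, its height has exact order $1/K$. Finally, we give a non-invertible multi-domain GAN criterion that identifies the style and its dimension when the domain posterior determines the style. Given spare noise inputs, this criterion has no spurious valleys.

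## 1 Introduction

Data from several domains are often modeled as mixtures of a shared *content* and a domain-dependent *style*. In images of animals, for instance, the pose may be content and the coat may be style. Separating the two supports domain translation and controlled generation (Huang et al., 2018; Choi et al., 2020). Several works study when the separation can be identified from unaligned samples (Kong et al., 2022; Xie et al., 2023; Timilsina et al., 2026).

Shrestha & Fu (2025) treat unknown latent dimensions. They seek an injective encoder whose content code has the same law in all domains and is independent of the style code. With oversized codes, an encoder can meet these constraints while storing content in its style code. They therefore minimize the number of nonzero style entries.

**Challenges.** The penalty gives a leaking encoder a worse score than the true one. This does not show that training can get from the first to the second. A leaked coordinate must enter the content code as it leaves the style code, while the two codes are supposed to stay independent and jointly invertible. *Can this be done, and if not, how large a violation is unavoidable?* Shrestha & Fu also report that their GAN implementation works without enforcing bijectivity. One may ask whether invertibility is in fact an obstacle.

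**Contributions.** We answer these questions at the population level.

*(i) An Exact Information Barrier:* Every continuous path of invertible encoders that changes the division of dimensions reaches an LDM loss of at least $\log 2$. A ReLU with a sliding threshold attains this value, whereas smooth immersions must pass through infinite loss.

*(ii) A Topological Barrier:* The obstruction persists under approximate invertibility and weaker measures of dependence. We determine its order in the bi-Lipschitz constant, with constants independent of the dimensions.

*(iii) A Barrier-Free Criterion:* Dropping invertibility lets the style collapse to the domain label. We show that one style encoder shared by all domains prevents this collapse and creates no barrier.

**Notation.** We write $Jf$ for the Jacobian, $f_\#P$ for a push-forward, and $|\cdot|$ for the Euclidean norm. Mutual information $I$ and entropy $H$ are in nats, so one bit is $\log 2$. The binary entropy function is $h$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

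## 2 Background

**Content-Style Model.** In domain $n\in[N]$, a sample is
$$x^{(n)}=g(c,s^{(n)}),\qquad c\sim\mathcal N(0,I_{d_C}),\quad s^{(n)}\sim p_n,\quad c\perp\!\!\!\perp s^{(n)}. \tag{1}$$
Here $d_C,d_S\ge1$, and each $p_n$ is a positive continuous density on $\mathbb R^{d_S}$. The map $g$ is a smooth diffeomorphism from $\mathbb R^m$ onto the data manifold, where $m=d_C+d_S$. Any content that is a diffeomorphic image of a Gaussian is covered, by absorbing the diffeomorphism into $g$. For the analysis we use $g$ as a chart and write $x=(c,s)\in\mathbb R^m$. We draw $n$ uniformly and $x$ from the law $P_n$ of domain $n$. The pooled law of $x$ is $P$.

**Sparse LDM.** An encoder is a map $f=(f_C,f_S):\mathbb R^m\to\mathbb R^{\hat d_C}\times\mathbb R^{\hat d_S}$, with $\hat d_C\ge d_C$ and $\hat d_S\ge d_S$. Put $\hat c=f_C(x)$, $\hat s=f_S(x)$, and
$$\mathcal L(f)=I(\hat c;n)+I(\hat c;\hat s\mid n)=I\big(\hat c;(\hat s,n)\big),\qquad R(f)=\mathbb E\|f_S(x)\|_0. \tag{2}$$
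The first term of $\mathcal L$ is the Jensen–Shannon divergence among the content laws. The second is the average within-domain dependence. Thus $\mathcal L(f)=0$ expresses exactly the two LDM constraints. Shrestha & Fu (2025, Sec. 3.2) minimize $R$ over injective $f$ with $\mathcal L(f)=0$. The penalized version is $F_\lambda=\mathcal L+\lambda R$, with $\lambda>0$.

**Content Leakage.** For $d_S\le k\le\min(m,\hat d_S)$, define $f^{(k)}$ by
$$f^{(k)}_C=(c_1,\dots,c_{m-k},0),\qquad f^{(k)}_S=(s,c_{d_C},\dots,c_{m-k+1},0). \tag{3}$$
Then $\mathcal L(f^{(k)})=0$ and $R(f^{(k)})=k$. The true encoder is $f^{(d_S)}$, and the others leak $k-d_S$ content coordinates.

More generally, we call $f=(e_C\circ\psi_C,\,e_S\circ\psi_S)$ a *regular solution with split $k$* if:

- $\psi=(\psi_C,\psi_S):\mathbb R^m\to\mathbb R^{m-k}\times\mathbb R^k$ is a smooth diffeomorphism;
- $\psi_C(x)$ is standard Gaussian and independent of $(\psi_S(x),n)$;
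- $e_C$ and $e_S$ are smooth injective immersions.

**Remark 2.1.** We do not use the identifiability theorems of Shrestha & Fu. Their domain variability assumption fails under (1): the set $\{c_1s_1>0\}$ depends on the style but has probability $1/2$ in every domain. Nor do we claim that content is identifiable. If $d_C\ge2$, rotating $c$ by an angle that depends on $s$ preserves every $P_n$.

## 3 Main Result

In Sections 3.1 and 3.2, invertibility enters only through the following condition.

**Definition 3.1 (Nondegenerate Encoder).** An encoder is *nondegenerate* if it is locally Lipschitz and $\operatorname{rank}Jf=m$ almost everywhere.

Every locally Lipschitz encoder with a locally Lipschitz left inverse is nondegenerate.

**Definition 3.2 (Training Path).** A *training path* is a family $(f_t)_{t\in[0,1]}$ of locally Lipschitz encoders such that $f_t(x)$ is continuous in $(t,x)$ and $t\mapsto Jf_t$ is continuous in $P$-probability.

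Continuously changing the weights of a feedforward ReLU or tanh network gives a training path (Appendix A).

### 3.1 Warm Up: The Local Dimension Is Common Information

Define the local content and style dimensions by
$$a_f(x)=\operatorname{rank}Jf_C(x),\qquad b_f(x)=\operatorname{rank}Jf_S(x).$$
These may vary with $x$. One might therefore try to return a leaked dimension for a few samples at a time. The next theorem shows that both codes would then reveal which samples have been moved.

**Theorem 3.3.** *Let $f$ be nondegenerate with $\mathcal L(f)<\infty$. Then $a_f+b_f=m$ almost everywhere. Moreover, $b_f(x)$ is almost surely a function of $\hat c$ alone, and also of $\hat s$ alone. Hence*
$$\mathcal L(f)\ge H\big(b_f(x)\big).$$

The proof is in Appendix B. Recall that $H(b_f)\ge-\log\max_jP(b_f=j)$. So if $\mathcal L(f)<\log2$, one value of $b_f$ has probability greater than $1/2$. We call it the *split* of $f$. This agrees with the definition for regular solutions.

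### 3.2 The One-Bit Barrier

Let $\rho$ be the law of $(\hat c,\hat s)$, with marginals $\mu$ and $\nu$. The product $\mu\otimes\nu$ is the law of a *swapped code* $(f_C(x),f_S(x'))$, where $x'$ is an independent sample.

**Theorem 3.4 (One-Bit Barrier).** *Let $f_0$ and $f_1$ be nondegenerate, with losses below $\log2$ and different splits.*

*(a) On every training path of nondegenerate encoders from $f_0$ to $f_1$, there are a time $t$ and a Borel set $E$ such that*
$$\rho_t(E)=1,\qquad(\mu_t\otimes\nu_t)(E)\le\tfrac12. \tag{4}$$
*In particular, $\mathcal L(f_t)\ge\log2$ and $\mathrm{TV}(\rho_t,\mu_t\otimes\nu_t)\ge1/2$.*

*(b) If every encoder on the path is a $C^1$ immersion, then $\mathcal L(f_t)=\infty$ for some $t$.*

*(c) If $\hat d_C,\hat d_S>m$, any two regular solutions are joined by a training path of injective nondegenerate encoders on which $\mathcal L\le\log2$ and $\mathrm{TV}\le1/2$. The content laws remain exactly matched on this path.*

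The proof is in Appendix C. By (4), at some moment at least half of the swapped codes fall in a set that real samples almost never produce. Extra code coordinates do not lower this barrier.

The path in (c) divides a coordinate $w$ into $\min(w,\tau)$ and $\max(w,\tau)$, and slides $\tau$ across the line. The two pieces share only the indicator of $w>\tau$.

**Corollary 3.5 (Spurious Minima).** *For every $\lambda>0$ and $k>d_S$, the encoder $f^{(k)}$ is a non-global local minimizer of $F_\lambda$ among nondegenerate encoders, for convergence of Jacobians in probability. Every training path of nondegenerate encoders from $f^{(k)}$ to a smaller value of $F_\lambda$ reaches at least*
$$F_\lambda(f^{(k)})+\log\big(1+e^{-\lambda k}\big).$$
*Some such path reaches the true encoder without exceeding $F_\lambda(f^{(k)})+\log2$.*

Moving a fraction $\alpha$ of the samples saves at most $\lambda k\alpha$ in penalty. It costs at least $h(\alpha)$ in loss, and $h$ has infinite slope at zero.

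**Remark 3.6.** One could instead discard the leaked coordinate and learn it again later. To avoid a barrier, it must be discarded on essentially all samples. Suppose that the endpoints in Theorem 3.4 have zero loss, and that the path satisfies only $P(\operatorname{rank}Jf_t<m)\le\eta<1$ for all $t$. Then $\mathcal L(f_t)\ge(1-\eta)^2/4$ for some $t$ (Appendix C).

### 3.3 Barriers without Exact Invertibility

Ranks and mutual information are sensitive to arbitrarily fine scales. We now give an obstruction that tolerates errors of constant size.

Put $\|(u,v)\|=|u|+|v|$ on the code space. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$, and let $Z_f=f_C(\mathbb B)\times f_S(\mathbb B)$ be its set of swapped codes. For a decoder $q$ from the code space to $\mathbb R^m$, define
$$\varepsilon_{\rm rec}=\sup_{x\in\mathbb B}|q(f(x))-x|,\qquad\varepsilon_{\rm swap}=\sup_{z\in Z_f}\|f(q(z))-z\|.$$
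These are worst-case versions of the image and latent reconstruction losses of Huang et al. (2018). Also define
$$\operatorname{gap}(f)=\sup_{z\in Z_f}\ \inf_{y\in\mathbb R^m}\|z-f(y)\|.$$
We call $f$ *$K$-bi-Lipschitz* if $|x-y|\le\|f(x)-f(y)\|\le K|x-y|$ for all $x,y$.

**Theorem 3.7 (Topological Barrier).** *Let $f_t(x)$ be continuous in $(t,x)$, and let $f_0,f_1$ be regular solutions with different splits.*

*(a) For any choice of $1$-Lipschitz decoders $q_t$,*
$$\sup_t\varepsilon_{\rm rec}+2\sup_t\varepsilon_{\rm swap}\ge1.$$

*(b) If every $f_t$ is $K$-bi-Lipschitz, then $\operatorname{gap}(f_t)\ge1/(5K)$ for some $t$. Conversely, for $K\ge7$, any two encoders in (3) are joined by a $K$-bi-Lipschitz path with $\operatorname{gap}\le27/K$.*

*(c) Let $D(\rho)\ge0$ be translation invariant, weakly lower semicontinuous, and zero only at product laws. There is $\epsilon>0$, depending only on $D$, $K$, $P$ and the code sizes, such that every $K$-bi-Lipschitz path as above has $D(\rho_t)\ge\epsilon$ for some $t$.*

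The proof is in Appendix D. The Lipschitz bound in (a) fixes the scale of the codes, and the encoders there need be neither differentiable nor injective. Part (c) covers the Gaussian-kernel independence criterion of Gretton et al. (2007).

## 4 Implementation: Multi-Domain GAN with a Shared Style Encoder

A non-invertible generator can transfer a coordinate at no cost. Suppose it reads a leaked Gaussian coordinate $w$ from the style code and has an unused noise input $r'$. Replace $w$ by
$$w\cos\theta+r'\sin\theta,\qquad0\le\theta\le\pi/2. \tag{5}$$
The generated laws do not change. At $\theta=\pi/2$, the leaked coordinate can be switched off. This gives a reason not to enforce bijectivity during training.

**Remark 4.1.** Simply dropping invertibility changes the optimum. Suppose $\hat d_C\ge m$ and that smooth maps $e_n$ push a standard Gaussian to $p_n$. Give domain $n$ the constant style code $(n,0,\dots,0)$. With noise $r$, set
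$$q(r,z)=\Big(r_{1:d_C},\ \sum_j\chi(z_1-j)\,e_j(r_{d_C+1:m})\Big),$$
where $\chi$ is smooth, supported in $(-1,1)$, and $\chi(0)=1$. This fits all domains with one nonzero style entry, whatever $d_S$ is.

To prevent this, we compute the style code from data with one encoder that does not see the domain label:
$$\min_{f_S,\,q\ \text{smooth}}\ \mathbb E\|f_S(x)\|_0\quad\text{subject to}\quad q\big(r,f_S(x^{(n)})\big)\sim P_n\ \ \forall n\in[N]. \tag{6}$$
Here $r$ is an independent standard Gaussian vector of dimension at least $d_C$, and $q$ takes values in the data manifold. The constraints can be imposed by one discriminator per domain. No invertibility or independence loss is involved.

**Assumption 4.2 (Informative Domains).** The posterior map $\pi(s)=\big(p_n(s)/\sum_jp_j(s)\big)_{n\in[N]}$ is injective.

For example, this holds for $d_S+1$ Gaussian styles with a common covariance and affinely independent means.

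Let $\operatorname{act}(f_S)$ count the coordinates of $f_S$ that are not identically zero. We have $R\le\operatorname{act}$, with equality for real-analytic $f_S$, such as those in (3).

**Theorem 4.3 (Identifiability without Spurious Valleys).** *Under (1) and Assumption 4.2:*

*(a) The minimum of (6) is $d_S$. Every minimizer has $f_S(c,s)=\delta(s)$ for an injective $\delta$, and $q(r,\delta(s))$ has the law of $(c,s)$ for each fixed $s$.*

*(b) Take any feasible pair and append $d_C$ unused noise inputs. There is a path of feasible pairs from it to a global minimizer along which $\operatorname{act}(f_S)$ never increases. The path is continuous in $C^1$ on compact sets.*

The proof is in Appendix E. In particular, starting from any leaking solution (3), the objective of (6) need never rise above its initial value.

## 5 Related Works

**Content-Style Identifiability.** The closest work is Shrestha & Fu (2025), whose criterion we analyze. Xie et al. (2023) use a mask to select the style dimension, and Timilsina et al. (2026) impose orthogonality of Jacobian blocks. These works analyze solutions and do not study paths between them. Leakage through an oversized code was described by Szabó et al. (2017) as the shortcut problem.

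**Dimension and Information.** Koliander et al. (2016) show that rectifiable variables of fixed dimensions have infinite mutual information when their joint dimension is less than the sum of the two. Vigneaux (2023) studies entropy for mixtures of different dimensions. Theorem 3.3 assumes neither structure for the marginals. It identifies the local dimension as a common variable in the sense of Gács & Körner (1973).

**Optimization Obstructions.** Esmaeili et al. (2023) show that winding numbers and cyclic orders obstruct continuous training of encoders into spaces such as the circle. Our obstruction occurs for contractible data and Euclidean codes of any size. Its topological version uses the classical index of Yang (1954) and Conner & Floyd (1960). Su et al. (2024) discuss the landscape of a supervised linear subspace method. The study of sublevel sets and spurious valleys follows Freeman & Bruna (2017) and Venturi et al. (2019). We know of no earlier bound on the barrier between dimension splits.

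**Style Encoders and Sufficiency.** Computing style from a reference sample is common practice (Huang et al., 2018; Choi et al., 2020). Theorem 4.3(a) rests on the classical sufficiency of likelihood ratios (Halmos & Savage, 1949). Related arguments appear in Hyvärinen & Morioka (2016), and in Li et al. (2023), who use $d_S+1$ domains with invertible models. The main addition here is part (b).

## 6 An Example

Take $d_C=d_S=1$ and two styles $\mathcal N(\pm1,1)$. The table lists routes from the leaking code $(0;\,s,c)$ to the true code $(c;\,s,0)$.

| Route | Invertible | Largest violation |
|---|---|---|
| Linear: $(\theta c;\ s,(1-\theta)c)$ | yes | $\mathcal L=\infty$ |
| Sliding ReLU (Appendix C) | yes | $\mathcal L=\log2$, optimal |
| Zigzag (Appendix D) | $K$-bi-Lipschitz | $\operatorname{gap}\le27/K$, optimal order |
| Rotation (5) in Problem (6) | no | none |

With $\lambda=0.3$, removing the leak lowers $F_\lambda$ by $0.3$. Every nondegenerate training path must first raise it by at least $\log(1+e^{-0.6})>0.43$.

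## 7 Conclusion

Sparse LDM scores a leaking encoder worse than the true one, but continuous invertible training must give up one bit of independence to pass between them. Approximate invertibility and weaker dependence measures still leave a barrier. A non-invertible generator with a shared style encoder removes the barrier and identifies the style under Assumption 4.2.

**Limitations.** Our results concern population losses and continuous paths. Large discrete steps may jump over a barrier, and we report no experiments. Corollary 3.5 concerns the $\ell_0$ penalty, although Theorems 3.4 and 3.7 do not depend on the penalty. The paths in Theorem 4.3 have flat portions, so the theorem does not prove that gradient descent converges. We have not determined whether all solutions with the same split are connected below one bit.

# Supplementary Material

## A Preliminaries

**Lipschitz Maps.** We use the following standard facts (Federer, 1969). Let $F:\mathbb R^m\to\mathbb R^j$ be locally Lipschitz.

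- **(L1)** $F$ is differentiable almost everywhere, and $JF=0$ almost everywhere on each level set.
- **(L2)** If $Z\subset\mathbb R^j$ is Lebesgue null, so is $F^{-1}(Z)\cap\{\operatorname{rank}JF=j\}$. This follows from the coarea formula.
- **(L3)** If $j>m$, the $\sigma$-compact set $F(\mathbb R^m)$ is Lebesgue null.

We also use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

Applying (L1) to each coordinate of $f_S$ gives
$$\|f_S(x)\|_0\ge b_f(x)\quad\text{almost everywhere}. \tag{7}$$
Matrix rank is lower semicontinuous. By passing to almost surely convergent subsequences, $Jf_i\to Jf$ in probability therefore implies
$$P(a_{f_i}<a_f)\to0,\qquad P(b_{f_i}<b_f)\to0. \tag{8}$$

**Networks Give Training Paths.** Let an activation $\phi$ be locally Lipschitz and $C^1$ outside a finite set $T$. Set $\phi'=0$ on $T$. By (L1), $\nabla\phi(u)=\phi'(u)\nabla u$ almost everywhere for locally Lipschitz $u$.

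Suppose $u_i\to u$ locally uniformly and $\nabla u_i\to\nabla u$ in probability. Where $u\notin T$, we have $\phi'(u_i)\to\phi'(u)$. Where $u\in T$, we have $\nabla u=0$ almost everywhere, and $\phi'(u_i)$ stays bounded. Thus $\nabla\phi(u_i)\to\nabla\phi(u)$ in probability. Induction over the layers proves the claim.

**The Antipodal Index.** Let $A=-A$ be a subset of a Euclidean space with $0\notin A$. Let $\omega\in H^1(A/\pm;\mathbb Z_2)$ be the class of the double cover, in singular cohomology. Define $\operatorname{ind}A$ as the least $i\ge0$ with $\omega^i=0$; in particular, $\operatorname{ind}\emptyset=0$. The following are classical (Yang, 1954; Conner & Floyd, 1960).

- **(I1)** $\operatorname{ind}S^{j-1}=j$. An odd continuous map $A\to\mathbb R^j\setminus\{0\}$ forces $\operatorname{ind}A\le j$.
- **(I2)** If open symmetric sets $A,B$ cover $S^{m-1}$, then $\operatorname{ind}A+\operatorname{ind}B\ge m$.
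- **(I3)** For $i\ge1$, $\operatorname{ind}A\ge i$ if and only if $A$ has a *ladder of length $i$*. This means singular mod-2 chains $\gamma_0,\dots,\gamma_{i-1}$ of dimensions $0,\dots,i-1$, where $\gamma_0$ has an odd number of points and $\partial\gamma_l=(1+\mathsf T)\gamma_{l-1}$. Here $\mathsf T$ is the antipodal map.

Fact (I1) is naturality of $\omega$, and (I2) follows from relative cup products. For (I3), the connecting map of the transfer sequence is the cap product with $\omega$. A ladder thus exists exactly when some homology class pairs nontrivially with $\omega^{i-1}$.

We also need the following known consequence.

- **(I4)** For nonempty symmetric $A,B\subset S^{m-1}$, the join
$$A*B=\{(\xi x,\zeta y):x\in A,\ y\in B,\ \xi,\zeta\ge0,\ \max(\xi,\zeta)=1\}$$
satisfies $\operatorname{ind}(A*B)\ge\operatorname{ind}A+\operatorname{ind}B$.

To see this, take ladders $(\gamma_l)_{l<i}$ in $A$ and $(\gamma'_l)_{l<j}$ in $B$. The chain $\Gamma=(1+\mathsf T)\gamma_{i-1}$ is a $\mathsf T$-invariant reduced cycle. Hence $\partial(\Gamma*\gamma'_0)=\Gamma$, and $\partial(\Gamma*\gamma'_l)=(1+\mathsf T)(\Gamma*\gamma'_{l-1})$ for $l\ge1$. So $\gamma_0,\dots,\gamma_{i-1},\Gamma*\gamma'_0,\dots,\Gamma*\gamma'_{j-1}$ is a ladder of length $i+j$.

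## B Proof of Theorem 3.3

**Proof Outline.** We attach an integer label to each code value, using only the law of that code. The labels dominate the Jacobian ranks. Finite mutual information bounds their sum by $m$, which forces equality.

Let $\mu$ be a probability measure on $\mathbb R^D$. For $1\le j\le D$, call a Borel set $B$ *$j$-diffuse* if $\Pi_\#(\mu|_B)$ is absolutely continuous for some projection $\Pi$ onto $j$ coordinates.

Choose a countable union $U_j$ of $j$-diffuse sets with maximal $\mu$-measure. The union of a maximizing sequence is such a set. Every $j$-diffuse set then lies in $U_j$ up to a $\mu$-null set. Put $U_0=\mathbb R^D$ and
$$\kappa_\mu(u)=\max\{j:u\in U_j\}.$$

**Lemma B.1.** *For any locally Lipschitz encoder $f$:*

*(i) $\kappa_\mu(f_C(x))\ge a_f(x)$ and $\kappa_\nu(f_S(x))\ge b_f(x)$ almost everywhere.*

*(ii) The set $f(\mathbb R^m)\cap\{(u,v):\kappa_\mu(u)+\kappa_\nu(v)>m\}$ is $\mu\otimes\nu$-null.*

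*Proof.* (i) Fix a projection $\Pi$ onto $j\ge1$ coordinates. Let $G=\{\operatorname{rank}J(\Pi f_C)=j\}$ and $\mu'=(f_C)_\#(P|_G)\le\mu$. By (L2), $\Pi_\#\mu'$ is absolutely continuous.

Let $B=\{d\mu'/d\mu>0\}$. Since $\mu|_B\ll\mu'$, the set $B$ is $j$-diffuse. It also carries $\mu'$. Therefore $f_C(x)\in U_j$ for almost every $x\in G$. Each point with $a_f(x)=j$ belongs to one of the finitely many such sets $G$. The same argument applies to $f_S$.

(ii) The set $\{\kappa_\mu=i,\ \kappa_\nu=j\}$ is covered by countably many products $B\times B'$ of an $i$-diffuse and a $j$-diffuse set. For a zero label, use the whole space and the empty projection. The corresponding projection $\Pi\times\Pi'$ sends $\mu|_B\otimes\nu|_{B'}$ to an absolutely continuous measure on $\mathbb R^{i+j}$. If $i+j>m$, it sends $f(\mathbb R^m)$ to a null set, by (L3). Hence $(\mu|_B\otimes\nu|_{B'})(f(\mathbb R^m))=0$. ∎

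Now let $f$ be nondegenerate with $\mathcal L(f)<\infty$. Since $I(\hat c;\hat s)\le\mathcal L(f)$, we have $\rho\ll\mu\otimes\nu$. The measure $\rho$ is carried by $f(\mathbb R^m)$, so Lemma B.1 gives, almost surely,
$$m\ge\kappa_\mu(\hat c)+\kappa_\nu(\hat s)\ge a_f(x)+b_f(x)\ge\operatorname{rank}Jf(x)=m.$$
Thus $b_f(x)=\kappa_\nu(\hat s)=m-\kappa_\mu(\hat c)$. Data processing gives $I(\hat c;\hat s)\ge H(b_f(x))$. ∎

## C Proofs of Theorem 3.4, Corollary 3.5 and Remark 3.6

**Proof Outline.** We find a time at which neither the old nor the new division of dimensions holds a majority. Independent codes then have incompatible labels at least half of the time. For the converse, we move one Gaussian coordinate at a time.

### C.1 Lower Bounds

**Step 1: A crossing time.** Reverse time if necessary, so that $f_0$ has the larger split $k$. Put
$$\alpha_t=P(b_{f_t}\le k-1),\qquad\beta_t=P(a_{f_t}\le m-k).$$
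Both functions are upper semicontinuous by (8). The two events together imply $\operatorname{rank}Jf_t<m$. Hence $\alpha_t+\beta_t\le1+\eta$, where $\eta=0$ in Theorem 3.4.

Let $\vartheta=(1+\eta)/2$. Theorem 3.3 gives $\beta_0,\alpha_1>1/2$, and both equal $1$ in the setting of Remark 3.6. The closed sets $\{\alpha_t\ge\vartheta\}$ and $\{\beta_t\ge\vartheta\}$ are therefore nonempty. If they cover $[0,1]$, they meet, and $\alpha_t=\beta_t=\vartheta$ at a common point. Otherwise some $t$ lies in neither. In both cases there is a time with
$$\alpha_t\le\vartheta,\qquad\beta_t\le\vartheta. \tag{9}$$
Fix this time and omit its subscript. Define $U=\{\kappa_\mu\le m-k\}$ and $V=\{\kappa_\nu\le k-1\}$. Lemma B.1(i) gives $\mu(U)\le\beta\le\vartheta$ and $\nu(V)\le\alpha\le\vartheta$.

**Step 2: Part (a).** Let $E=f(\mathbb R^m)\cap\{\kappa_\mu+\kappa_\nu\ge m\}$. Nondegeneracy and Lemma B.1(i) give $\rho(E)=1$. By Lemma B.1(ii), up to a $\mu\otimes\nu$-null set,
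$$E\subset\{\kappa_\mu+\kappa_\nu=m\}\subset(U\times V^c)\cup(U^c\times V).$$
Since $\mu(U),\nu(V)\le1/2$,
$$(\mu\otimes\nu)(E)\le\tfrac12-2\big(\tfrac12-\mu(U)\big)\big(\tfrac12-\nu(V)\big)\le\tfrac12.$$
This proves (4) and the bound on TV. Data processing for the indicator of $E$ gives
$$\mathcal L(f)\ge\mathrm{KL}(\rho\,\|\,\mu\otimes\nu)\ge-\log(\mu\otimes\nu)(E)\ge\log2.$$

**Step 3: Part (b).** Suppose the loss is finite at the crossing time. The functions $a_f$ and $b_f$ are lower semicontinuous, so $\{a_f+b_f>m\}$ is open. It is null by Theorem 3.3, and hence empty. Since $f$ is an immersion, $a_f+b_f=m$ everywhere. Both integer-valued functions are then continuous, and thus constant. One of $\alpha,\beta$ equals $1$, contradicting (9).

**Step 4: Remark 3.6.** On $U^c\times V^c$, the labels sum to more than $m$. Lemma B.1(ii) gives $(\mu\otimes\nu)(f(\mathbb R^m))\le1-(1-\vartheta)^2$. As in Step 2,
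$$\mathcal L(f)\ge-\log\big(1-(1-\vartheta)^2\big)\ge(1-\eta)^2/4.\qquad∎$$

### C.2 Part (c)

It suffices to join each regular solution to the encoder $x\mapsto(0;\,x,0)$.

**Step 1: Straightening.** Let $e:\mathbb R^j\to\mathbb R^D$ be a smooth injective immersion with $D>j$. The standard rescaling
$$e_t(y)=t\,e(0)+\frac{e(ty)-e(0)}{t} \tag{10}$$
extends smoothly to $t=0$. It joins $e$ to the linear map $Je(0)$ through injective immersions. The $D\times j$ matrices of rank $j$ form a path-connected set, so we can continue to $y\mapsto(y,0)$.

Apply this to $e_C$ and $e_S$. The loss stays zero, because the codes remain functions of $\psi_C$ and $\psi_S$ respectively.

**Step 2: Moving a coordinate.** Let $w$ be the last coordinate of $\psi_C$ still in the content code. Define
$$\ell_\tau(w)=\min(w,\tau)-\min(0,\tau),\qquad\ell_{+\infty}(w)=w,\qquad\ell_{-\infty}(w)=0.$$
Put $\ell_\tau(w)$ in its content slot. Put $w-\ell_\tau(w)=\max(w,\tau)-\max(0,\tau)$ in the first unused style slot. Let $\tau$ decrease through the compact interval $[-\infty,+\infty]$.

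The derivative $\mathbf 1\{w<\tau\}$ is continuous in probability, so this is a training path. The two slots sum to $w$, so each encoder is injective and nondegenerate. The content code is a function of $\psi_C$, so its law does not depend on $n$.

Let $\xi=\mathbf 1\{w>\tau\}$ and $\alpha=P(\xi=1)$. Each code determines $\xi$ almost surely. Given $\xi$, one of the two slots is constant. Moreover, the coordinates of $\psi_C$ and the pair $(\psi_S,n)$ are mutually independent. Hence $\hat c$ and $(\hat s,n)$ are independent given $\xi$.

The joint law therefore has density $1/P(\xi=i)$ with respect to the product law where both codes report $\xi=i$, and density zero elsewhere. It follows that
$$\mathcal L=h(\alpha)\le\log2,\qquad\mathrm{TV}=2\alpha(1-\alpha)\le\tfrac12.$$

**Step 3: Finishing.** Repeat Step 2 until $f_C=0$. Then $f_S$ is a smooth injective immersion of $\mathbb R^m$. Straighten it to $x\mapsto(x,0)$ as in Step 1. The loss remains zero because the content code is constant. ∎

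### C.3 Corollary 3.5

For nondegenerate $f$ of finite loss, let $\alpha(f)=P(b_f\ne k)$. Theorem 3.3 and (7) give
$$F_\lambda(f)\ge H(b_f)+\lambda\,\mathbb Eb_f\ge\lambda k+\Phi(\alpha(f)),\qquad\Phi(\alpha)=h(\alpha)-\lambda k\alpha.$$
The function $\Phi$ vanishes at $0$ and increases up to $\alpha_*=1/(1+e^{\lambda k})$, where it equals $\log(1+e^{-\lambda k})$.

Among these encoders, $a_f+b_f=m$ almost everywhere. By (8), $\alpha(f)$ is therefore continuous on them. Since $\alpha(f^{(k)})=0$, every nearby nondegenerate encoder has either infinite loss or $\alpha(f)\le\alpha_*$. In both cases $F_\lambda\ge\lambda k$. The local minimum is not global, because $F_\lambda(f^{(d_S)})=\lambda d_S$.

A path ending below $\lambda k$ ends with $\alpha>\alpha_*$. It either meets infinite loss or passes through $\alpha=\alpha_*$. This proves the lower bound.

For the upper bound, run Step 2 of C.2 backward with $\psi$ the identity. At most $k$ style slots are used throughout. ∎

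## D Proof of Theorem 3.7

**Proof Outline.** We cover the unit sphere by the antipodal pairs separated by content and those separated by style. Reconstruction forces the two indices to sum to at least $m$. Swapping forces them to sum to at most $m$. Neither index can then change.

**Lemma D.1.** *For a path as in Theorem 3.7, there is no $\Delta\ge0$ such that both of the following hold for every $t$:*

*(H1) $\|f_t(x)-f_t(-x)\|>2\Delta$ for all $x\in S^{m-1}$.*

*(H2) Some continuous $q_t:Z_{f_t}\to\mathbb R^m$ satisfies $q_t(z)\ne q_t(z')$ whenever $\|z-z'\|>\Delta$.*

*Proof.* Suppose such a $\Delta$ exists. Define the open symmetric set
$$A_t=\{x\in S^{m-1}:|f_{t,C}(x)-f_{t,C}(-x)|>\Delta\},$$
and define $B_t$ likewise using $f_{t,S}$. By (H1) they cover the sphere. So (I2) gives $\operatorname{ind}A_t+\operatorname{ind}B_t\ge m$.

If either set is empty, the sum equals $m$. Otherwise, consider the odd map on $A_t*B_t\subset\mathbb B\times\mathbb B$ given by
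$$(y,y')\mapsto q_t\big(f_{t,C}(y),f_{t,S}(y')\big)-q_t\big(f_{t,C}(-y),f_{t,S}(-y')\big).$$
At each point of the join, $y\in A_t$ or $y'\in B_t$. The two swapped codes are therefore more than $\Delta$ apart, and the map does not vanish by (H2). Facts (I1) and (I4) now give
$$\operatorname{ind}A_t+\operatorname{ind}B_t=m. \tag{11}$$

A ladder in $A_t$ has compact support, so it lies in $A_{t'}$ for all $t'$ near $t$. By (I3), $\operatorname{ind}A_t$ is lower semicontinuous in $t$. The same holds for $\operatorname{ind}B_t$. By (11), both are constant.

At a regular solution with split $k$, the odd map $\psi_S(x)-\psi_S(-x)$ does not vanish on $B_t$. So $\operatorname{ind}B_t\le k$, and similarly $\operatorname{ind}A_t\le m-k$. By (11), $\operatorname{ind}B_t=k$. The endpoints must thus have the same split, a contradiction. ∎

**Part (a).** Let $\bar\varepsilon_{\rm rec}$ and $\bar\varepsilon_{\rm swap}$ be the suprema over $t$. Suppose $\bar\varepsilon_{\rm rec}+2\bar\varepsilon_{\rm swap}<1$, and put $\Delta=2\bar\varepsilon_{\rm swap}$. For unit $x$,
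$$\|f_t(x)-f_t(-x)\|\ge|q_t(f_t(x))-q_t(f_t(-x))|\ge2-2\bar\varepsilon_{\rm rec}>2\Delta.$$
If $q_t(z)=q_t(z')$ for swapped codes $z,z'$, then $\|z-z'\|\le2\bar\varepsilon_{\rm swap}=\Delta$. This contradicts Lemma D.1.

**Part (b), lower bound.** Let $G=\sup_t\operatorname{gap}(f_t)$. The inverse of $f_t$ is $\sqrt2$-Lipschitz for the Euclidean code norm. Extend it to a decoder $q_t$ by Kirszbraun's theorem. The extension is also $\sqrt2$-Lipschitz for $\|\cdot\|$. For any $z$ and $y$,
$$\|f_t(q_t(z))-z\|\le K|q_t(z)-y|+\|f_t(y)-z\|\le(1+\sqrt2K)\|z-f_t(y)\|.$$
Thus (H2) holds with $\Delta=2(1+\sqrt2K)G$. If $\Delta<1$, then (H1) holds too. Lemma D.1 and $K\ge1$ give
$$G\ge\frac1{2+2\sqrt2K}>\frac1{5K}.$$

**Part (b), upper bound.** It suffices to join $f^{(k)}$ to $f^{(k-1)}$. Let $w$ be the coordinate to be moved, and let $M=\lfloor(K-5)/2\rfloor$. For $K\ge7$ we have $M\ge K/9$. For $\theta\in[0,1]$ and $|w|\le1$, set
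$$L_-(w)=\max(-\theta,\,w-1+\theta),\qquad L_+(w)=\min(\theta,\,w+1-\theta).$$
The interval $[L_-,L_+]$ consists of those $u$ with $|u|\le\theta$ and $|w-u|\le1-\theta$. Its length is at most $1$, and its endpoints are $1$-Lipschitz in $w$.

With $\Lambda(y)=\operatorname{dist}(y,2\mathbb Z)$, define
$$u_\theta(w)=\big(1-\Lambda(Mw)\big)L_-(w)+\Lambda(Mw)L_+(w)\qquad(|w|\le1),$$
and $u_\theta(w)=\theta w$ for $|w|>1$. This function is jointly continuous and $(M+1)$-Lipschitz in $w$, with $u_0=0$ and $u_1(w)=w$.

Put $u_\theta(w)$ in the content slot and $w-u_\theta(w)$ in the style slot. The triangle inequality gives $\|f(x)-f(y)\|\ge|x-y|$. The Lipschitz constant is at most $2+(M+1)+(M+2)\le K$.

In a swapped code, these slots hold some $(u,v)$ with $|u|\le\theta$ and $|v|\le1-\theta$. Put $w=u+v$, and write $u=(1-\zeta)L_-(w)+\zeta L_+(w)$ with $\zeta\in[0,1]$. There is $w'\in[-1,1]$ with $|w'-w|\le1/M$ and $\Lambda(Mw')=\zeta$. The code of $w'$ differs from $(u,v)$ by at most $1/M$ in the first slot and $2/M$ in the second. All other slots can be matched exactly. Hence $\operatorname{gap}\le3/M\le27/K$.

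**Part (c).** Consider the $K$-bi-Lipschitz encoders with $f(0)=0$ and $\operatorname{gap}(f)\ge1/(5K)$. The gap is upper semicontinuous under locally uniform convergence, since it is a supremum over the compact set $\mathbb B\times\mathbb B$ of an infimum of jointly continuous functions. By Arzelà–Ascoli, this class is compact.

No member has independent codes. Indeed, the support of $\rho$ is the closed set $f(\mathbb R^m)$. Under independence it would contain every swapped code, and the gap would be zero.

The lower semicontinuous function $f\mapsto D(f_\#P)$ thus has a positive minimum on the class. By part (b), every path meets the class after a translation of the codes. ∎

## E Proof of Theorem 4.3

**Proof Outline.** Feasibility forces the generator to reproduce the style of its reference sample. This gives the style encoder a smooth left inverse in $s$. Four explicit deformations then lead to a minimizer.

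**Step 1: The style is reproduced.** Let $(f_S,q)$ be feasible and put $x'=q(r,f_S(x))$. Regard $\pi$ as a function of $x$. By (1), it is the conditional law of $n$ given $x$.

Feasibility says that $(n,x')$ has the law of $(n,x)$. Also, $n\to x\to x'$ is a Markov chain. Therefore $\pi(x')=\mathbb E[\pi(x)\mid x']$, and
$$\mathbb E|\pi(x)-\pi(x')|^2=\mathbb E|\pi(x)|^2-\mathbb E|\pi(x')|^2=0.$$
Write $q=(q_C,q_S)$ in the chart. Injectivity of $\pi$ gives $q_S(r,f_S(c,s))=s$ almost everywhere, and hence everywhere by continuity. With $\sigma=q_S(0,\cdot)$, we obtain
$$\sigma(f_S(c,s))=s. \tag{12}$$

**Step 2: Part (a).** Differentiating (12) gives $\ker Jf_S\subset\mathbb R^{d_C}\times\{0\}$. Hence $\operatorname{rank}Jf_S\ge d_S$, and (7) gives $R\ge d_S$. Equality is attained by $f_S=(s,0)$ and $q(r,z)=(r_{1:d_C},z_{1:d_S})$.

If $R=d_S$, then $\operatorname{rank}Jf_S=d_S$ almost everywhere. The kernel is then all of $\mathbb R^{d_C}\times\{0\}$. By continuity, $\partial_cf_S=0$ everywhere. Thus $f_S=\delta(s)$, and $\delta$ is injective by (12).

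Feasibility now says that $q_C(r,\delta(s))$ is standard Gaussian for almost every $s$. Continuity extends this to every $s$.

**Step 3: Part (b).** Let $r'\in\mathbb R^{d_C}$ be the appended noise. Perform the following deformations in order.

1. *Draw the content from fresh noise.* For $\theta$ from $0$ to $\pi/2$, use the generator
$$\big(q_C(r,z)\cos\theta+r'\sin\theta,\ \ q_S(r\cos\theta,z)\big).$$
At $z=f_S(c,s)$, its second component is $s$. In each domain, $q_C(r,f_S(x))$ is standard Gaussian and independent of $s$. The same holds for the displayed combination, so the pair stays feasible. The final generator is $(r',\sigma(z))$. With a generator of this form, identity (12) suffices for feasibility.

2. *Remove the dependence on $c$.* Replace $f_S(c,s)$ by $f_S(tc,s)$, for $t$ from $1$ to $0$. Identity (12) persists. The final encoder is $\varphi(s)=f_S(0,s)$, with $\sigma\circ\varphi=\mathrm{id}$.

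3. *Linearize.* For $t$ from $1$ to $0$, define $\varphi_t$ as in (10), and put
$$\sigma_t(z)=t^{-1}\sigma\big(\varphi(0)+t(z-t\varphi(0))\big).$$
Then $\sigma_t\circ\varphi_t=\mathrm{id}$. Since $\sigma(\varphi(0))=0$, both families extend smoothly to $t=0$. There they are linear maps $W$ and $L$ with $LW=I_{d_S}$.

4. *Switch off spare coordinates.* Choose $d_S$ linearly independent rows of $W$. Let $L'$ be the left inverse of $W$ that reads only those coordinates. Move $L$ to $L'$ along a segment, which consists of left inverses. Then scale the other rows of $W$ to zero.

The first deformation leaves $f_S$ unchanged. In each of the others, the set of active coordinates is constant before the endpoint and can only shrink at the endpoint. The final pair has $R=\operatorname{act}=d_S$, so it is a global minimizer. ∎
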